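\documentclass[preprint,authoryear,3p,fleqn]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\inner}[2]{\langle #1, #2 \rangle_{\pi}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{frontmatter}

\title{On the price of reversibility for commute times and asymptotic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonreversible Markov chain can travel between regions of the state space much faster than its usual reversible version. We determine how much of this gain requires nonreversibility. For every irreducible chain on $n$ states, we construct a reversible chain with the same invariant distribution whose commute time between any two disjoint sets is at least the original one and at most $8(\log n)^2$ times the original one. At stationarity, one step of this chain costs on average one step of the original chain or of its time reversal. The upper bound also holds for lifted chains and for every other stationary ergodic sampler. The asymptotic variance behaves differently. For a Markov chain, the same construction reproduces the sum of the asymptotic and stationary variances of every function within a factor $64n$. In the worst case, no reversible chain improves either of the orders $(\log n)^2$ and $n$. The proofs rest on watching the chain on random subsets of the state space.
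\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates the expectation $\pi(f)$ of a function on a finite set $\I$ by a time average along a chain with invariant distribution $\pi$. Two quantities are widely used to judge a transition matrix $P$. The asymptotic variance
\[
\nu(f,P,\pi)=\lim_{N\to\infty}N\,\mathrm{Var}\Big(\frac1N\sum_{t=0}^{N-1}f(X_t)\Big)
\]
measures the error of the average. The commute time $\kappa(A,B)$, the long-run mean duration of a round trip between two sets $A$ and $B$, measures how fast the chain moves between regions, such as two modes of $\pi$.

Under both criteria, a chain is at least as good as its symmetrization $(P+P^*)/2$, where $P^*$ is the time reversal. For the asymptotic variance, see \citet{SGS} and \citet{CH}. For commute times and hitting times, see \citet{DS}, \citet{GL} and \citet{HM}. \citet{WC} proved that a reversible chain on a tree, with at most one holding state, cannot be uniformly improved. Their proof uses the fact that the commute time between two states is determined by the asymptotic variance of one particular function. When the graph has long cycles, the gain can be large. The rotation of a cycle of length $n$ has commute time $n$ between any two states, while its symmetrization has commute times of order $n^2$. Lifted chains obtain similar gains by adding a direction of motion to the state \citep{DHN,CLP}.

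These gains are measured against a reversible chain that makes the same local moves. Two questions remain. Can some other reversible chain reproduce the commute times of a given nonreversible chain? Can it reproduce the asymptotic variances? \citet{DS} asked the exact form of the first question for pairs of states, and report that Lyons found a counterexample by computer search. Commute times of reversible chains are effective resistances, so the question is also whether an ordinary resistor network can describe a nonreversible chain. The symmetrization does so up to a constant under a sector condition \citep{GL}, but that constant can grow with $n$. The networks of \citet{BF} are exact, but contain voltage amplifiers.

We answer both questions up to factors of optimal order, with commute times taken between arbitrary sets. Theorem~\ref{T1} gives a single reversible chain that reproduces all these commute times, and all mean hitting times from stationarity, within a factor $O((\log n)^2)$. Its mean step length is no larger than that of the original chain, in every metric. It reproduces $\nu(f,P,\pi)+\mathrm{Var}_\pi(f)$ within a factor $O(n)$. The upper bounds for commute and hitting times do not use the Markov property. Theorem~\ref{T2} gives a version for commute times that does not depend on $n$. Theorem~\ref{T3} shows that the order $(\log n)^2$ for commute times and the order $n$ for variances are unavoidable. Thus, for a given mean step length, nonreversibility and memory gain at most a squared logarithm in commute times, although nonreversibility can gain a factor of order $n$ in variance.

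The construction has precedents in numerical linear algebra. Watching a chain on a subset amounts to taking a Schur complement. \citet{Cohen} used an average of symmetrized Schur complements as a norm in which to analyze directed Gaussian elimination, and their matrix inequalities are close in spirit to the variance estimates below. Elimination in a uniformly random order was used by \citet{KS}. Our chaining arguments are variants of the classical one of \citet{Rad} and \citet{Men}.

Section~2 fixes the notation and recalls some formulae. Section~3 contains the construction, the theorems and their proofs. Section~4 concludes.

\section{Preliminaries}

Throughout, $\I$ has $n\ge2$ elements and $\pi$ is positive on $\I$. All transition matrices are irreducible and have invariant distribution $\pi$. We write $\inner{f}{g}=\sum_x f(x)g(x)\pi_x$ and $\mathcal N=\{f:\pi(f)=0\}$.

\begin{definition}
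A sampler is a stationary ergodic sequence $X=(X_t)_{t\in\mathbb Z}$ with values in $\I$ and marginal distribution $\pi$.
\end{definition}

A stationary irreducible Markov chain is a sampler. So is the projection to $\I$ of a stationary irreducible lifted chain. For a nonempty set $S\subset\I$, let
\[
T_S=\inf\{t\ge0:X_t\in S\},\qquad T_S^+=\inf\{t\ge1:X_t\in S\}.
\]
We write $\E$ for the stationary expectation and $\theta$ for the time shift. The first lemma is Kac's formula.

\begin{lem}\label{Kac}
For every nonempty $S$ and every nonnegative or bounded function $G$ of the path,
\[
\E G=\E\Big[\ind{X_0\in S}\sum_{t=0}^{T_S^+-1}G\circ\theta^t\Big].
\]
\end{lem}

\begin{proof}
Split $\E G$ according to the last time $-t\le0$ at which $X$ is in $S$, and shift by $t$.
\end{proof}

For $x,y\in S$, put
\[
q^S_{xy}=\mathbb P(X_0=x,\ X_{T_S^+}=y),
\]
and put $q^S_{xy}=0$ otherwise. Both marginals of $q^S$ equal $\pi$ on $S$. For the second marginal, apply Lemma~\ref{Kac} to $G=\ind{X_1=y}$. Define
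\[
\D_S(g,\phi)=\sum_{x,y}q^S_{xy}\,g(x)\big(\phi(x)-\phi(y)\big),\qquad
\D_S(\phi)=\D_S(\phi,\phi)=\frac12\sum_{x,y}q^S_{xy}\big(\phi(x)-\phi(y)\big)^2 .
\]
We drop the subscript when $S=\I$. For a Markov chain, $\D(g,\phi)=\inner{g}{(I-P)\phi}$ is the Dirichlet form.

\begin{definition}
The commute time $\kappa(A,B)$ between disjoint nonempty sets $A$ and $B$ is given by
\[
\kappa(A,B)^{-1}=\mathbb P\big(X_0\in A,\ X_{T^+_{A\cup B}}\in B\big).
\]
\end{definition}

The right side is the rate of passages from $A$ to $B$, also called the capacity. Let $\mathcal F_{A,B}$ be the set of functions equal to $1$ on $A$ and to $0$ on $B$. Since $q^{A\cup B}$ has equal marginals, $\kappa$ is symmetric and
\begin{equation}\label{cap}
\kappa(A,B)^{-1}=\D_{A\cup B}(\phi)\qquad\text{for every }\phi\in\mathcal F_{A,B}.
\end{equation}

For a transition matrix $P$, let $Z$ be the inverse of $I-P$ on $\mathcal N$. A star denotes the corresponding object for the time reversal $P^*$, which is the adjoint of $P$.

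\begin{lem}\label{Basic}
For a Markov chain, $\kappa(\{x\},\{y\})=\E_xT_y+\E_yT_x$ for $x\neq y$, and
\[
\nu(f,P,\pi)+\inner{f}{f}=2\inner{Zf}{f}\qquad\text{for }f\in\mathcal N .
\]
\end{lem}

\begin{proof}
Both formulae are in Chapter~2 of \citet{AF}.
\end{proof}

\begin{lem}\label{Var}
For a reversible chain, disjoint nonempty sets $A,B$, and $f\in\mathcal N$,
\[
\kappa(A,B)^{-1}=\min_{\phi\in\mathcal F_{A,B}}\D(\phi),\qquad
\E T_A=\max_{\phi=0\text{ on }A}\frac{\pi(\phi)^2}{\D(\phi)},\qquad
\inner{Zf}{f}=\max_{\phi}\frac{\inner{f}{\phi}^2}{\D(\phi)},
\]
where $\phi$ ranges over nonconstant functions.
\end{lem}

\begin{proof}
Let $h(x)=\mathbb P_x(T_A<T_B)$ and $u(x)=\E_xT_A$. For $\phi$ in the respective classes, $\D(\phi,h)=\kappa(A,B)^{-1}$, $\D(\phi,u)=\pi(\phi)$ and $\D(\phi,Zf)=\inner{f}{\phi}$. Apply the Cauchy--Schwarz inequality to the symmetric form $\D$. Equality holds at $h$, $u$ and $Zf$.
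\end{proof}

\section{Main results}

We first define the reversible chain, and then prove the lemmas that compare it with the original sampler.

Let $z_1,\dots,z_n$ be a uniformly random ordering of $\I$, independent of $X$, and let $S_k=\{z_1,\dots,z_k\}$. Expectation over the ordering is written $\bE$. Given $S_k$, the state $z_k$ is uniform on $S_k$. Put
\[
\alpha=\sum_{k=2}^n\frac1k\le\log n,\qquad
\beta=\sum_{k=2}^n\frac1{k^{3/2}}\le2,\qquad
w_k=\frac{1}{2\alpha k}+\frac{1}{2\beta k^{3/2}}\quad(2\le k\le n).
\]
The weights $w_k$ sum to one.

\begin{definition}
The reversible counterpart of a sampler $X$ is the transition matrix $\tilde P$ with off-diagonal entries
\[
\tilde p_{xy}=\frac1{2\pi_x}\sum_{k=2}^n w_k\,\bE\big[q^{S_k}_{xy}+q^{S_k}_{yx}\big].
\]
Quantities that belong to $\tilde P$ carry a tilde.
\end{definition}

The off-diagonal entries in each row sum to at most one, and $\pi_x\tilde p_{xy}$ is symmetric. The term $k=n$ makes $\tilde P$ irreducible. Its Dirichlet form is
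\begin{equation}\label{form}
\tilde\D(\phi)=\sum_{k=2}^n w_kD_k(\phi),\qquad\text{where }D_k(\phi)=\bE\,\D_{S_k}(\phi).
\end{equation}

When $X$ is a Markov chain, a step of $\tilde P$ from $x$ is simulated as follows. Draw $k$ with probability $w_k$, and then a uniform subset $S$ of size $k$. If $x\notin S$, stay at $x$. Otherwise choose $P$ or $P^*$ by a fair coin, and run it until it returns to $S$. By Lemma~\ref{Kac} with $G=1$, this uses on average exactly one step of $P$ or $P^*$ at stationarity.

The first estimate concerns a single path $\omega=(x_0,\dots,x_L)$. Fix a function $\phi$. Delete from $\omega$ all entries outside $S$, and let $V_S(\omega)$ be the sum of the squared increments of $\phi$ along the remaining sequence.

\begin{lem}\label{Path}
For every finite sequence $\omega=(x_0,\dots,x_L)$ in $\I$,
\[
\big(\phi(x_L)-\phi(x_0)\big)^2\le4\alpha\sum_{k=2}^n\frac1k\,\bE\,V_{S_k}(\omega).
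\]
\end{lem}

\begin{proof}
Write $V_k=V_{S_k}(\omega)$, and let $K$ be the least $k$ such that $z_k$ occurs in $\omega$. For $k\ge K$, let $a_k$ and $b_k$ be the first and last entries of $\omega$ that lie in $S_k$. Then $a_n=x_0$, $b_n=x_L$ and $a_K=b_K=z_K$.

Let $k>K$. We have $a_{k-1}=a_k$ unless $z_k=a_k$. In that case, $a_{k-1}$ is the first entry in $S_k$ that differs from $a_k$. It therefore directly follows an occurrence of $a_k$ in the sequence that defines $V_k$. Hence
\[
|\phi(a_k)-\phi(a_{k-1})|\le\ind{z_k=a_k}V_k^{1/2},
\]
and the same bound holds for $b_k$. The set $S_k$ determines $a_k$, $b_k$ and $V_k$, while $z_k$ is uniform on $S_k$. Summing over $k$ and taking expectations gives
\[
|\phi(x_L)-\phi(x_0)|\le2\sum_{k=2}^n\frac1k\,\bE\,V_k^{1/2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lem}\label{Max}
For every sampler, every nonempty $W\subset\I$ and every $\phi$,
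\[
\E\Big[\ind{X_0\in W}\max_{0\le t\le T_W^+}\big(\phi(X_t)-\phi(X_0)\big)^2\Big]\le16\alpha^2\,\tilde\D(\phi).
\]
\end{lem}

\begin{proof}
Let $\omega=(X_0,\dots,X_{T_W^+})$ and $G_S=\ind{X_0\in S}(\phi(X_{T_S^+})-\phi(X_0))^2$. Then $V_S(\omega)\le\sum_{t=0}^{T_W^+-1}G_S\circ\theta^t$. By Lemma~\ref{Kac},
\[
\E\big[\ind{X_0\in W}V_S(\omega)\big]\le\E G_S=2\D_S(\phi).
\]
Apply Lemma~\ref{Path} to each initial segment of $\omega$, whose $V_S$ is at most $V_S(\omega)$. The left side of the claim is then at most $8\alpha\sum_kD_k(\phi)/k$. Finally use $1/k\le2\alpha w_k$ and \eqref{form}.
\end{proof}

In the next three lemmas, $X$ is a Markov chain with transition matrix $P$. For a function $\phi$, let $\phi^S(x)=\E_x^*\phi(X_{T_S})$. This function agrees with $\phi$ on $S$, and satisfies $P^*\phi^S=\phi^S$ outside $S$.

\begin{lem}\label{Trace}
For every nonempty $S$,
\begin{equation}\label{ext}
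\D_S(\phi)=\D(\phi^S,\phi)=\D(\phi^S).
\end{equation}
If $|S|\ge2$, $z\in S$ and $d=\pi_z-q^S_{zz}$, then $d>0$ and
\begin{equation}\label{elim}
\D_S(g,\phi)-\D_{S\setminus\{z\}}(g,\phi)
=\frac1d\Big[\sum_{x\ne z}q^S_{xz}\big(g(z)-g(x)\big)\Big]\Big[\sum_{y\ne z}q^S_{zy}\big(\phi(z)-\phi(y)\big)\Big].
\end{equation}
\end{lem}

\begin{proof}
For $y\in S$, reversing paths gives $\pi_yP^*\phi^S(y)=\sum_xq^S_{xy}\phi(x)$. So for every $\psi$,
\[
\D(\phi^S,\psi)=\inner{(I-P^*)\phi^S}{\psi}
=\sum_{y\in S}\pi_y\phi(y)\psi(y)-\sum_{x,y}q^S_{xy}\phi(x)\psi(y)=\D_S(\phi,\psi).
\]
Taking $\psi=\phi$ and $\psi=\phi^S$ proves \eqref{ext}.

We have $d=\sum_{x\ne z}q^S_{xz}=\sum_{y\ne z}q^S_{zy}$, which is positive by irreducibility. By the strong Markov property, $q^{S\setminus\{z\}}_{xy}=q^S_{xy}+q^S_{xz}q^S_{zy}/d$ for $x,y\ne z$. The left side of \eqref{elim} is therefore
\[
\sum_{x,y\ne z}\frac{q^S_{xz}q^S_{zy}}{d}\Big[g(x)\big(\phi(x)-\phi(z)\big)+g(z)\big(\phi(z)-\phi(y)\big)-g(x)\big(\phi(x)-\phi(y)\big)\Big].
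\]
The bracket equals $(g(z)-g(x))(\phi(z)-\phi(y))$.
\end{proof}

The next lemma shows that $\tilde P$ never outperforms $P$. Averaging a forward and a backward potential, as in its proof, is a device used by \citet{DS} and \citet{GL}.

\begin{lem}\label{Mono}
For disjoint nonempty sets $A,B$ and for $f\in\mathcal N$,
\[
\kappa(A,B)\le\tilde\kappa(A,B),\qquad \inner{Zf}{f}\le\inner{\tilde Zf}{f},\qquad \E T_A\le\tilde\E T_A .
\]
\end{lem}

\begin{proof}
By \eqref{form}, $\tilde\D$ is a convex combination of the forms $\D_S$. In each case we find one test function for Lemma~\ref{Var} that works for all $S$.

Let $h(x)=\mathbb P_x(T_A<T_B)$. The function $(I-P)h$ vanishes outside $A\cup B$ and is nonpositive on $B$. On $A$ it is nonnegative, with integral $\kappa(A,B)^{-1}$ against $\pi$. Since $0\le h^S\le1$, \eqref{ext} gives
\[
\D_S(h)=\inner{h^S}{(I-P)h}\le\kappa(A,B)^{-1}.
\]
This proves the first inequality.

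For the second, assume $f\ne0$, and put $u=Zf$, $u^*=Z^*f$ and $\phi=(u+u^*)/2$. Every $g$ satisfies $\D(g,u)=\inner{g}{f}=\D(u^*,g)$. The Cauchy--Schwarz inequality for the symmetric part of $\D$ gives
\begin{equation}\label{half}
\D(g,\phi)=\tfrac12\big[\D(u^*,g)+\D(g,u^*)\big]\le\D(g)^{1/2}\D(u^*)^{1/2}.
\end{equation}
Taking $g=\phi^S$ and using \eqref{ext}, we obtain $\D_S(\phi)\le\D(u^*)$. Since $\D(u^*)=\inner{f}{\phi}=\inner{Zf}{f}$, the second inequality follows.

For the third, put $u(x)=\E_xT_A$, $u^*(x)=\E^*_xT_A$ and $\phi=(u+u^*)/2$. Every $g$ that vanishes on $A$ satisfies $\D(g,u)=\pi(g)=\D(u^*,g)$, and hence \eqref{half}. These identities also give $\D(u^*)=\pi(u^*)=\pi(u)=\E T_A$, so $\pi(\phi)=\E T_A$. Taking $g=\phi^{S\cup A}$, we obtain $\D_{S\cup A}(\phi)\le\E T_A$. Now remove the states of $A\setminus S$ one at a time. At each of them $\phi$ takes its minimum, so the right side of \eqref{elim} with $g=\phi$ is nonnegative. Thus $\D_S(\phi)\le\E T_A$, and the third inequality follows.
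\end{proof}

\begin{lem}\label{Bil}
For all functions $g$ and $\phi$, $\D(g,\phi)^2\le64n\,\D(g)\,\tilde\D(\phi)$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, the right side of \eqref{elim} is at most
\[
\Big[\sum_xq^S_{xz}\big(g(z)-g(x)\big)^2\Big]^{1/2}\Big[\sum_yq^S_{zy}\big(\phi(z)-\phi(y)\big)^2\Big]^{1/2}
\]
in absolute value. The sum of these bounds over $z\in S$ is at most $2\D_S(g)^{1/2}\D_S(\phi)^{1/2}$. Remove $z_n,z_{n-1},\dots,z_2$ in turn. Since $\D_{S_1}=0$ and $z_k$ is uniform on $S_k$,
\begin{equation}\label{sector}
|\D(g,\phi)|\le\sum_{k=2}^n\frac2k\,D_k(g)^{1/2}D_k(\phi)^{1/2}.
\end{equation}

Next we show that
\begin{equation}\label{growth}
D_k(g)\le\frac{2n}{k}\,\D(g).
\end{equation}
Consider the piece of the path between two successive visits to $S$, and suppose that it contains $r$ distinct states. Erasing its loops leaves fewer than $r$ steps. So the squared increment of $g$ over the piece is at most $r$ times the sum of the squared increments over its steps. For the piece that contains the step from time $0$ to time $1$, we have $r\le r^++r^-$. Here $r^+$ is the number of distinct states in $X_1,X_2,\dots$ up to and including the first one in $S$, and $r^-$ is the same number for $X_0,X_{-1},\dots$. Lemma~\ref{Kac} gives
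\[
2\D_S(g)\le\E\big[(r^++r^-)\big(g(X_1)-g(X_0)\big)^2\big].
\]
Fix the path and take $S=S_k$. Each of $r^+$ and $r^-$ is then the position of the first member of a uniform $k$-subset in a fixed ordering of $\I$. Its mean is $(n+1)/(k+1)\le n/k$, which proves \eqref{growth}.

Combining \eqref{sector} and \eqref{growth}, and using $k^{-3/2}\le2\beta w_k$,
\[
\D(g,\phi)^2\le8n\,\D(g)\Big[\sum_{k=2}^n\frac{D_k(\phi)^{1/2}}{k^{3/2}}\Big]^2
\le8n\beta\,\D(g)\sum_{k=2}^n\frac{D_k(\phi)}{k^{3/2}}
\le16n\beta^2\,\D(g)\,\tilde\D(\phi).
\]
Since $\beta\le2$, the lemma follows.
\end{proof}

\begin{thm}\label{T1}
Let $X$ be a sampler on $n$ states and let $\tilde P$ be its reversible counterpart. Let $A,B$ be any disjoint nonempty sets.
\begin{enumerate}[(i)]
\item For every pseudometric $\rho$ on $\I$, $\tilde\E\rho(X_0,X_1)\le\E\rho(X_0,X_1)$.
\item The commute times and mean hitting times satisfy
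\[
\tilde\kappa(A,B)\le8(\log n)^2\,\kappa(A,B),\qquad \tilde\E T_A\le32(\log n)^2\,\E T_A .
\]
\item If $X$ is a Markov chain with transition matrix $P$, then also $\kappa(A,B)\le\tilde\kappa(A,B)$ and $\E T_A\le\tilde\E T_A$. Moreover, for every function $f$,
\[
\nu(f,P,\pi)\le\nu(f,\tilde P,\pi),\qquad
\nu(f,\tilde P,\pi)+\mathrm{Var}_\pi(f)\le64n\big[\nu(f,P,\pi)+\mathrm{Var}_\pi(f)\big].
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) The triangle inequality and Lemma~\ref{Kac} give $\sum_{x,y}q^S_{xy}\rho(x,y)\le\E\rho(X_0,X_1)$ for every $S$. Average over $S$.

(ii) Let $\phi\in\mathcal F_{A,B}$, and apply Lemma~\ref{Max} with $W=A\cup B$. By \eqref{cap}, the left side is at least $2\kappa(A,B)^{-1}$. So $\kappa(A,B)^{-1}\le8\alpha^2\tilde\D(\phi)$, and Lemma~\ref{Var} gives the first bound.

Now let $\phi$ vanish on $A$, and put $\ell=T_A^+$ and $M=\max_{0\le t\le\ell}|\phi(X_t)|$. Lemma~\ref{Kac}, with $G=\phi(X_0)$ and with $G=T_A$, gives
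\[
|\pi(\phi)|\le\E\big[\ind{X_0\in A}(\ell-1)M\big],\qquad
\E T_A=\tfrac12\E\big[\ind{X_0\in A}\ell(\ell-1)\big].
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{Max} with $W=A$, we get $\pi(\phi)^2\le32\alpha^2\tilde\D(\phi)\,\E T_A$. Lemma~\ref{Var} gives the second bound.

(iii) We may assume $f\in\mathcal N$. All inequalities except the last follow from Lemmas~\ref{Mono} and~\ref{Basic}. For the last, take $g=Z^*f$ in Lemma~\ref{Bil}. Then $\D(g,\phi)=\inner{f}{\phi}$ and $\D(g)=\inner{Zf}{f}$. Lemma~\ref{Var} gives $\inner{\tilde Zf}{f}\le64n\inner{Zf}{f}$, which is the claim by Lemma~\ref{Basic}.
\end{proof}

\begin{rmk}
For a lifted chain, apply (i) and (ii) to its projection. Then $\tilde P$ lives on the original state space, and the bounds do not depend on the size of the lift. This is consistent with the polynomial speedups known for lifts, because $\tilde P$ makes occasional long jumps. Only its mean step length is controlled.
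\end{rmk}

In MCMC, $n$ is often exponentially large while the commute times of interest are moderate. The next theorem replaces $n$ by a time horizon. Its chain also uses on average one step of $P$ or $P^*$ per step.

\begin{thm}\label{T2}
For a transition matrix $P$ and an integer $J\ge0$, define the reversible transition matrix
\[
\hat P=I+\frac1{J+1}\sum_{j=0}^J2^{-j}\Big(\frac{P^{2^j}+(P^*)^{2^j}}2-I\Big).
\]
If $\kappa(A,B)\le2^J$, then the commute time of $\hat P$ satisfies
\[
\kappa(A,B)\le\hat\kappa(A,B)\le4(J+1)^2\kappa(A,B).
\]
\end{thm}

\begin{proof}
Write $c=\kappa(A,B)^{-1}$, and let $\hat\D$ be the Dirichlet form of $\hat P$. Take $h$ as in Lemma~\ref{Mono}. Since $0\le(P^*)^ih\le1$, the argument there gives
\[
\inner{h}{(I-P^k)h}=\sum_{i=0}^{k-1}\inner{(P^*)^ih}{(I-P)h}\le kc .
\]
Thus $\hat\D(h)\le c$, which proves the lower bound.

Call $[s,t]$ a passage if $s<t$ are successive visits to $A\cup B$, one of them to $A$ and the other to $B$. The expected number of passages that start in $[0,2^J)$ is $2^{J+1}c$, and at most one of them ends after $2^J$. Since $2^Jc\ge1$, the expected number contained in $[0,2^J]$ is at least $2^Jc$.

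Each such passage splits into at most $2(J+1)$ dyadic intervals $[i2^j,(i+1)2^j]$, and different passages use different intervals. A function $\phi\in\mathcal F_{A,B}$ changes by $\pm1$ over a passage. So its squared increments over these intervals sum to at least $1/(2(J+1))$. Summing over passages and taking expectations,
\[
\frac{2^Jc}{2(J+1)}\le\sum_{j=0}^J2^{J-j}\,\E\big(\phi(X_{2^j})-\phi(X_0)\big)^2=2^{J+1}(J+1)\hat\D(\phi).
\]
Lemma~\ref{Var} gives the upper bound.
\end{proof}

Finally, we show that no other reversible chain does better. Quantities that belong to a transition matrix $P'$ carry a prime.

\begin{thm}\label{T3}
\begin{enumerate}[(i)]
\item Let $\pi$ be uniform on $\mathbb Z_n$, let $\rho$ be the cyclic distance, and let $J=\lfloor\log_2n\rfloor$. Let $P'$ be any reversible chain, and put $m=\E'\rho(X_0,X_1)$. Then there are states $x\ne y$ and an arc $A$ such that
\[
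\kappa'(\{x\},\{y\})\ge\frac{nJ^2}{100\,m},\qquad \E'T_x\ge\frac{nJ^2}{400\,m},\qquad \kappa'(A,A^c)\le\frac nm .
\]
\item For every even $n\ge10$, there is a chain $P$ on $n$ states with the following property. If $P'$ is reversible, $a,b>0$, and
\[
a\inner{Zf}{f}\le\inner{Z'f}{f}\le b\inner{Zf}{f}\qquad\text{for all }f\in\mathcal N,
\]
then $b/a\ge n/560$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Among the $n$ arcs with $\lfloor n/2\rfloor$ states, exactly $\rho(x,y)$ contain $x$ and not $y$. So the average of $\kappa'(A,A^c)^{-1}=\sum_{x\in A,\,y\notin A}\pi_xp'_{xy}$ over these arcs is $m/n$. This gives the required arc.

Next put $\tau_j(x)=\max\{1-2^{-j}\rho(0,x),0\}$ and $\phi=\sum_{j=0}^{J-1}\tau_j$. Then $\phi(0)=J$ and $\phi(\lfloor n/2\rfloor)=0$. Let $\rho(x,y)=r\ge1$. The function $s\mapsto\tau_j(x+s)-\tau_j(y+s)$ has at most $2^{j+2}$ nonzero values, each at most $\min\{1,2^{-j}r\}$ in absolute value. By Minkowski's inequality,
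\[
\Big[\sum_{s\in\mathbb Z_n}\big(\phi(x+s)-\phi(y+s)\big)^2\Big]^{1/2}
\le2\sum_{j\ge0}\min\{2^{j/2},2^{-j/2}r\}\le\frac{4\sqrt r}{1-2^{-1/2}}\le14\sqrt r .
\]
Hence $\sum_s\D'(\phi(\cdot+s))\le98m$. Some translate $\psi$ of $\phi$ therefore has $\D'(\psi)\le100m/n$, and it takes the values $J$ and $0$ at two states. Lemma~\ref{Var}, applied to $\psi/J$, bounds their commute time. At one of these two states, which we call $x$, we have $|\psi(x)-\pi(\psi)|\ge J/2$. Lemma~\ref{Var}, applied to $\psi-\psi(x)$, bounds $\E'T_x$.

(ii) Let $L=n/2$ and $\I=\mathbb Z_L\times\{-1,1\}$. From $(t,\sigma)$, the chain moves to $(t+1,-\sigma)$ with probability $1/L$, and to $(t+1,\sigma)$ otherwise. Its invariant distribution is uniform. Let $\gamma$ be the angle of $1/L$ of a full turn, so that $\gamma<6.3/L$. The functions $e^{ij\gamma t}$ and $\sigma e^{ij\gamma t}$, $0\le j<L$, form an orthonormal eigenbasis of $P$. Their eigenvalues are $e^{ij\gamma}$ and $(1-2/L)e^{ij\gamma}$.

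The operator $H=(Z+Z^*)/2$ multiplies a nonconstant basis function with eigenvalue $\lambda$ by $\mathrm{Re}\,(1-\lambda)^{-1}$. This equals $1/2$ on the first family. For $\lambda=(1-2/L)e^{\pm i\gamma}$,
\[
\mathrm{Re}\,\frac1{1-\lambda}=\frac{\mathrm{Re}\,(1-\lambda)}{|1-\lambda|^2}\ge\frac{2/L}{(2/L+\gamma)^2}\ge\frac L{35}.
\]
Take $\phi=\sigma\cos\gamma t$ and $\psi=\phi^2/2-1/4=(\cos2\gamma t)/4$. Since $L\ge5$, both lie in $\mathcal N$, with $\inner{\phi}{\phi}=1/2$ and $\inner{\psi}{\psi}=1/32$. Therefore
\[
\inner{H^{-1}\phi}{\phi}\le\frac{35}{n},\qquad \inner{H^{-1}\psi}{\psi}=\frac1{16}.
\]
The hypothesis says that $aH\le Z'\le bH$ as positive definite operators on $\mathcal N$. Inversion gives $H^{-1}/b\le I-P'\le H^{-1}/a$. Since $|\phi|\le1$, each increment of $\psi$ is at most the corresponding increment of $\phi$ in absolute value. Hence
\[
\frac1{16b}\le\D'(\psi)\le\D'(\phi)\le\frac{35}{na},
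\]
which is the claim.
\end{proof}

\begin{rmk}
The rotation $x\mapsto x+1$ of $\mathbb Z_n$ has commute time $n$ between any two states, and also between any arc and its complement. By Theorem~\ref{T3}(i), a reversible chain with $a\kappa\le\kappa'\le b\kappa$ for all pairs of sets must have $b/a\ge\lfloor\log_2n\rfloor^2/100$, whatever its step length. The rotation has step length $1$ and $\E T_x=(n-1)/2$. So if the mean step length may not increase, the order $(\log n)^2$ is also necessary for commute times and hitting times of single states.
\end{rmk}

\begin{rmk}
The rotation also shows that a gain of order $n$ in variance is possible at equal mean step length. It has $\nu(f,P,\pi)=0$ for every $f$. If $P'$ is reversible and $m\le1$, the averaging over arcs above gives an arc $A$ with $\lfloor n/2\rfloor$ states and $\D'(\mathbf 1_A)\le1/n$. By Lemmas~\ref{Basic} and~\ref{Var}, $\nu(\mathbf 1_A,P',\pi)$ is then at least of order $n$.
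\end{rmk}

\section{Conclusion}

Every irreducible chain on $n$ states has a reversible counterpart, with no larger mean step length, that reproduces its commute times between all pairs of sets within a factor of order $(\log n)^2$. For the sum of the asymptotic and stationary variances, the corresponding factor is of order $n$. Both orders are optimal. Although the commute times between states determine the asymptotic variance exactly, they are thus much easier to approximate with a reversible chain.

One case is not settled here. If only commute times between single states are compared, and the step length is unrestricted, Theorem~\ref{T1} still gives the factor $8(\log n)^2$, but our lower bound does not apply. We do not know whether a universal constant suffices in that case.

\end{document}
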